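# A Short Proof of the Perceptronic Mistake Bound for Online Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Pasteris (2023) showed that an $m\times n$ binary matrix can be learnt online, in cubic time per trial, with a number of mistakes at most $\mathcal O(\ln(m+n))$ times the sum of the perceptronic complexities of the matrix and its transpose. We give a short and elementary proof. We replace the original hierarchy of matrix-exponential learners by a single learner, and analyse it with one potential function, the Sherman–Morrison formula and the Cauchy–Schwarz inequality. This also removes the logarithmic factor and makes the time per trial quadratic, answering two questions left open in that paper. We show separately that our counting step gives a short proof of the bound for the original algorithm.

**Keywords:** Online Learning, Matrix Completion, Mistake Bounds

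## 1. Introduction and Related Work

In online binary matrix completion a learner is asked for entries of a hidden matrix $U\in\{-1,1\}^{m\times n}$ in an adversarial order, and is told each entry after guessing it. A learner who knew the best kernel over the columns could run one perceptron per row. The resulting mistake bound, $\tau(U)$, is called the perceptronic complexity of $U$. The main theorem of Pasteris (2023, Theorem 2) is that an algorithm, PCMC, which is given no kernel and takes $\mathcal O(m^3+n^3)$ time per trial, makes
$$\mathcal O\big((\tau(U)+\tau(U^\top))\ln(m+n)\big)$$
mistakes. We know of no other proof of this result. In this paper we give a simpler one.

Earlier bounds for the problem come from Hazan et al. (2012) and Herbster et al. (2016), who use matrix exponentiated gradient updates (Tsuda et al., 2005). The logarithmic factors in bounds of this kind were removed by Moridomi et al. (2018) and Liu et al. (2020) using the log-determinant regulariser, which also appears in Christiano (2014). In particular, Liu et al. (2020) make $\mathcal O((m+n)/\gamma^2)$ mistakes when given a margin $\gamma$ valid for the whole matrix, solving a convex program at each update. The difficulty in the perceptronic bound is that every row and column has its own unknown margin. PCMC handles this by running two learners at each of logarithmically many scales. We handle all scales with one learner.

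Our proof borrows several ideas.

- The trace of an inverse, tracked through rank-one updates, is the potential of Batson et al. (2012). Allen-Zhu et al. (2015) brought it into online learning, and the first step of our Lemma 4 is a weighted form of the calculation in their Theorem 3.2 and Claim 4.1. Cai et al. (2026) use a related potential to remove a logarithm in online inverse optimisation.
- Per-coordinate adaptation is familiar from Duchi et al. (2011) and McMahan and Streeter (2010).
- The encoding of a matrix entry as a quadratic form follows Herbster et al. (2016).
- From Pasteris (2023) we take the ideas of charging a mistake to the less advanced of its row and column, and of averaging two factorisations (Theorem 7 there).

Our contribution is to weight the trace-inverse potential by the squares of running mistake counts. Raising a count then has constant cost, which makes the separate scales unnecessary.

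Sections 2 and 3 fix notation and recall the complexity measure. Section 4 states the mistake bounds, and Section 5 compares our argument with the original. Section 6 gives the algorithm. All proofs are in Appendix A, and none relies on a result of the papers above.

## 2. Definitions

We write $[k]:=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, and $e_a$ for the $a$-th standard basis vector. The entries of a matrix $G$ are $g_{a,b}$, and $u_i$ is the $i$-th row of $U$. We let $\operatorname{sign}(z)$ be $1$ if $z\ge0$ and $-1$ otherwise, applied componentwise to vectors. The set of symmetric positive semidefinite $l\times l$ matrices is $\mathcal P^l$. Recall that $\operatorname{Tr}(AG)\ge0$ for $A,G\in\mathcal P^l$.

The Sherman–Morrison formula states that, if $A$ is symmetric and invertible and $1+c\,x^\top A^{-1}x\neq0$, then
$$(A+c\,xx^\top)^{-1}=A^{-1}-\frac{c\,A^{-1}xx^\top A^{-1}}{1+c\,x^\top A^{-1}x}.\tag{1}$$

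## 3. Perceptronic Complexity

For a kernel $K\in\mathcal P^n$ and a labelling $u\in\{-1,1\}^n$, the radius and margin are
$$\rho(K):=\max_{j\in[n]}\sqrt{k_{j,j}}\quad;\quad\delta(K,u):=\max_w\min_{j\in[n]}|(Kw)_j|.$$
Here $w$ ranges over vectors with $\operatorname{sign}(Kw)=u$ and $w^\top Kw=1$, and the margin is $0$ if there are none. The perceptronic complexity of $U\in\{-1,1\}^{m\times n}$ is
$$\tau(U):=\min_{K\in\mathcal P^n}\sum_{i\in[m]}\frac{\rho(K)^2}{\delta(K,u_i)^2}.$$
From now on we fix $U$ and put
$$N:=m+n\quad;\quad H:=\tau(U)+\tau(U^\top).$$
We call the elements of $[N]$ *indices*. Row $i$ has index $i$ and column $j$ has index $m+j$. We need only the following consequence of the definition, which corresponds to Lemma 13 of Pasteris (2023).

**Theorem 1** *There exist $\gamma_1,\dots,\gamma_N\in(0,1]$ with $\sum_{a\in[N]}\gamma_a^{-2}=H$, and matrices $G^\circ,G^\bullet\in\mathcal P^N$ with unit diagonal, such that for all $(i,j)\in[m]\times[n]$:*
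$$u_{i,j}\,g^\circ_{i,m+j}\ge\gamma_i\quad;\quad u_{i,j}\,g^\bullet_{i,m+j}\ge\gamma_{m+j}.$$

In particular $N\le H$.

## 4. Online Matrix Completion

The learner knows only $m$ and $n$. On each trial $t\in[T]$ it receives a pair $(i_t,j_t)\in[m]\times[n]$, predicts $\hat y_t\in\{-1,1\}$, and then sees $y_t:=u_{i_t,j_t}$. Pairs may repeat. Let $Z:=\{t\in[T]\mid\hat y_t\ne y_t\}$ be the set of mistakes and let $\mathcal M:=|Z|$.

We encode trial $t$ by the unit vector $x_t:=(e_{i_t}+e_{m+j_t})/\sqrt2$. For every symmetric $G$ with unit diagonal,
$$x_t^\top Gx_t=1+g_{i_t,m+j_t}.\tag{2}$$

Our main result concerns the deterministic algorithm TIMC (Trace-Inverse Matrix Completion) of Section 6. Time is counted in real arithmetic operations, including square roots.

**Theorem 2** *TIMC takes $\mathcal O(m^2+n^2)$ time per trial, and its mistakes satisfy:*
$$\mathcal M\le144H+4N\le148\big(\tau(U)+\tau(U^\top)\big).$$

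The explicit bound in Pasteris (2023) is $32(3-e)^{-2}H\ln N$, about $403H\ln N$. Theorem 2 is therefore stronger for all $m$ and $n$. So that the original statement is also covered for the algorithm it names, we prove the following. It is not needed for Theorem 2.

**Theorem 3** *The mistakes of PCMC satisfy:*
$$\mathcal M\le232\big(\tau(U)+\tau(U^\top)\big)\ln(m+n).$$

## 5. Analysing the Simplification

Both proofs begin by passing from kernels to unit vectors, as in Theorem 1. The original proof then has two main parts.

The first part (Theorem 11 there) bounds the mistakes of one matrix-exponential learner in terms of the indices it meets and its trials of small margin. It uses quantum relative entropy, a comparator modified on the unused indices, and four lemmas, two of which are imported from Herbster et al. (2016). We replace all of this by Lemma 4, which consists of two applications of Equation (1). No matrix exponential, matrix logarithm or eigenvalue appears in the proof of Theorem 2.

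The second part (Appendix A.2 there) combines the learners. It introduces four families of sets of indices, derives a recurrence between consecutive scales, solves it by induction, and rearranges the resulting double sums. TIMC has no scales to combine. Its potential gives at once an inequality of the form
$$\sum_{t\in Z}\gamma_{\kappa_t}\sqrt{k_t}\le\alpha(\mathcal M+\beta),\tag{3}$$
where $\kappa_t$ is the index charged for mistake $t$ and $k_t$ is its current count. An index $a$ contributes only $\mathcal O(\alpha^2/\gamma_a^2)$ terms smaller than $3\alpha/2$ to the left-hand side. This bounds $\mathcal M$, as Lemma 5 shows with a single integral.

For PCMC the matrix exponentials and scales are part of the algorithm. Even so, proving (3) directly avoids the modified comparator, the sets of small-margin trials and the recurrence.

## 6. Algorithm

TIMC keeps a positive definite $N\times N$ matrix $A$ and a diagonal matrix of counts $D=\operatorname{diag}(d_1,\dots,d_N)$.

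**TIMC**

1. Set $A\leftarrow4I$ and $D\leftarrow4I$.
2. For $t=1,\dots,T$:
   - (a) Predict $\hat y_t:=\operatorname{sign}(\|DA^{-1}x_t\|-1)$ and receive $y_t$.
   - (b) If $\hat y_t\ne y_t$, let $\kappa_t$ be whichever of $i_t$ and $m+j_t$ has the smaller count ($i_t$ in a tie), let $k_t:=d_{\kappa_t}$, and perform:
     - (i) $A\leftarrow A-y_t\sqrt{k_t}\,x_tx_t^\top$
     - (ii) $A\leftarrow A+e_{\kappa_t}e_{\kappa_t}^\top$ and $d_{\kappa_t}\leftarrow d_{\kappa_t}+1$.

The analysis uses the potential
$$\Phi:=\operatorname{Tr}(DA^{-1}D)+\operatorname{Tr}(AG),\qquad\text{where }G:=\tfrac12(G^\circ+G^\bullet).$$
Step (i) changes the first trace by at most $y_t\sqrt{k_t}+2$ and the second by at most $-y_t\sqrt{k_t}-\gamma_{\kappa_t}\sqrt{k_t}/2$. The terms in $y_t$ cancel, leaving a gain proportional to the margin. Step (ii) costs only a constant, and allows larger steps later.

We now recall PCMC, which is used only in Theorem 3. Every index has a level, initially $1$. For each level $\ell$ and flag $\dagger\in\{\circ,\bullet\}$ there is an $N\times N$ matrix $B_\ell^\dagger$, initially zero. It is the logarithm of the matrix $W_\ell^\dagger$ of Pasteris (2023). Trial $t$ proceeds as follows.

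1. Let $\kappa_t$ be whichever of $i_t$ and $m+j_t$ has the lower level ($i_t$ in a tie), and let $\ell_t$ be that level. Let $\dagger_t$ be $\circ$ if $\kappa_t=i_t$ and $\bullet$ otherwise.
2. Predict $\hat y_t:=\operatorname{sign}(x_t^\top\exp(B_{\ell_t}^{\dagger_t})x_t-1)$.
3. On a mistake, add $y_t2^{-\ell_t/2}x_tx_t^\top$ to $B_{\ell_t}^{\dagger_t}$ and charge the mistake to $\kappa_t$.

An index moves from level $\ell$ to level $\ell+1$ once it has been charged $\nu_\ell:=\lceil8\cdot2^\ell\ln N/(3-e)\rceil+1$ mistakes at level $\ell$. Since $28<8/(3-e)<29$ and $2^\ell\ln N>1$, we have
$$16\cdot2^\ell\ln N\le\nu_\ell\le32\cdot2^\ell\ln N.\tag{4}$$
The original pseudocode allocates matrices for $\lceil\log_2N\rceil$ levels only. We allow every $\ell\ge1$, which changes nothing on any run for which that pseudocode is defined.

## 7. Conclusion

Weighting a trace-inverse potential by mistake counts lets one learner adapt to the margins of all rows and columns. This shortens the proof of the perceptronic mistake bound. It also settles the first two open problems of Pasteris (2023), on the logarithmic factor and the running time. We leave two questions:

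- Can the bound be attained in subquadratic time per trial?
- Can the potential accommodate side information as in Herbster et al. (2020)? This would address the third problem of Pasteris (2023).

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Let $K$ attain $\tau(U)$ and put $\gamma_i:=\delta(K,u_i)/\rho(K)$ for $i\in[m]$, so that $\sum_{i\in[m]}\gamma_i^{-2}=\tau(U)$. The identity kernel shows that $\tau(U)$ is finite, so each $\gamma_i$ is positive.

Write $K$ as the Gram matrix of vectors $q_1,\dots,q_n$, which have norm at most $\rho(K)$. For each $i$ take $w$ attaining $\delta(K,u_i)$ and set $p_i:=\sum_jw_jq_j$. Then $\|p_i\|^2=w^\top Kw=1$ and
$$u_{i,j}\,p_i\cdot q_j=|(Kw)_j|\ge\gamma_i\rho(K)>0.$$
Hence no $q_j$ is zero, and the Gram matrix $G^\circ$ of the unit vectors $p_1,\dots,p_m,q_1/\|q_1\|,\dots,q_n/\|q_n\|$ satisfies $\gamma_i\le u_{i,j}\,g^\circ_{i,m+j}\le1$. Exchanging the roles of rows and columns gives $G^\bullet$ and $\gamma_{m+1},\dots,\gamma_N$. ■

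### A.2. Proof of Theorem 2

**Lemma 4** *The matrix $A$ stays positive definite, and on each mistake $t$ the change in $\Phi$ is at most $4-\gamma_{\kappa_t}\sqrt{k_t}/2$.*

**Proof** Assume that $A$ is positive definite before the mistake, and drop the subscript $t$. Note that $k\ge4$.

*Step (i).* Let $r:=\|DA^{-1}x\|$ and $b:=\sqrt k\,x^\top A^{-1}x$. Both indices in the support of $x$ have count at least $k$, so $\|D^{-1}x\|\le1/k$. By Cauchy–Schwarz,
$$0\le b=\sqrt k\,(D^{-1}x)\cdot(DA^{-1}x)\le r/\sqrt k.$$
Since the prediction was wrong, there are two cases.

- If $y=1$ then $r<1$, so $b<1/\sqrt k\le1/2$. By Cauchy–Schwarz, $\sqrt k\,(x\cdot v)^2\le b\,v^\top Av$ for every $v$, so $A$ stays positive definite.
- If $y=-1$ then $r\ge1$, so $1+b\le r^2(1+1/\sqrt k)$. We add a positive semidefinite matrix, so $A$ stays positive definite.

By Equation (1) and these two cases, the change in $\operatorname{Tr}(DA^{-1}D)$ is
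$$\frac{y\sqrt k\,r^2}{1-yb}\le\frac{y\sqrt k}{1-y/\sqrt k}=y\sqrt k+\frac1{1-y/\sqrt k}\le y\sqrt k+2.$$
Theorem 1 gives $y\,g_{i,m+j}\ge(\gamma_i+\gamma_{m+j})/2\ge\gamma_\kappa/2$. So by Equation (2) the change in $\operatorname{Tr}(AG)$ is
$$-y\sqrt k\,(1+g_{i,m+j})\le-y\sqrt k-\gamma_\kappa\sqrt k/2.$$
Step (i) therefore changes $\Phi$ by at most $2-\gamma_\kappa\sqrt k/2$.

*Step (ii).* This step preserves positive definiteness and raises $\operatorname{Tr}(AG)$ by $g_{\kappa,\kappa}=1$. By Equation (1), no diagonal entry of $A^{-1}$ increases, and the $\kappa$-th goes from some $z>0$ to $z/(1+z)$. Hence the change in $\operatorname{Tr}(DA^{-1}D)=\sum_ad_a^2(A^{-1})_{a,a}$ is at most
$$\frac{(k+1)^2z}{1+z}-k^2z=1-\frac{(kz-1)^2}{1+z}\le1.$$
Step (ii) therefore changes $\Phi$ by at most $2$. ■

**Lemma 5** *Suppose that the mistakes $t\in Z$ are assigned distinct pairs $(\kappa_t,k_t)\in[N]\times\{1,2,\dots\}$, and that inequality (3) holds for some $\alpha,\beta>0$. Then:*
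$$\mathcal M\le\tfrac94\alpha^2H+2\beta.$$

**Proof** Let $s:=3\alpha/2$. We use in turn inequality (3), the distinctness of the pairs, and the fact that $s-\gamma_a\sqrt z$ decreases in $z$:
$$\begin{aligned}\frac s3(\mathcal M-2\beta)&\le\sum_{t\in Z}\big(s-\gamma_{\kappa_t}\sqrt{k_t}\big)\le\sum_{a\in[N]}\sum_{k\ge1}\max\{0,s-\gamma_a\sqrt k\}\\&\le\sum_{a\in[N]}\int_0^{s^2/\gamma_a^2}(s-\gamma_a\sqrt z)\,dz=\frac{s^3}3H.\end{aligned}$$
Dividing by $s/3$ gives the claim. ■

The potential starts at $8N$. It is never negative, since $A$ is positive definite and $G\in\mathcal P^N$. Summing Lemma 4 over the mistakes therefore gives
$$\sum_{t\in Z}\gamma_{\kappa_t}\sqrt{k_t}\le8(\mathcal M+2N).$$
The pairs $(\kappa_t,k_t)$ are distinct because a count rises whenever its index is charged. Lemma 5 now yields $\mathcal M\le144H+4N\le148H$.

For the running time, store $A^{-1}$ in place of $A$. A prediction reads two of its columns and takes $\mathcal O(N)$ time. An update applies Equation (1) twice and takes $\mathcal O(N^2)$ time. ■

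### A.3. Proof of Theorem 3

We use the inequality of Golden (1965) and Thompson (1965): $\operatorname{Tr}\exp(B+C)\le\operatorname{Tr}(\exp(B)\exp(C))$ for all real symmetric $B$ and $C$ of equal size. Its use to control this kind of update follows Tsuda et al. (2005). Let $L:=\ln N$, and let $V_\ell$ be the set of indices that ever reach level $\ell$.

Fix $(\ell,\dagger)$. Write $\theta:=2^{-\ell/2}$ and $B:=B_\ell^\dagger$, and let $S$ be the set of mistakes with $(\ell_t,\dagger_t)=(\ell,\dagger)$. For $t\in S$ the vector $x_t$ is supported on $V_\ell$, so $B$ vanishes outside $V_\ell\times V_\ell$. We may thus restrict $B$, $G^\dagger$ and these vectors to the coordinates in $V_\ell$ without changing $x_t^\top\exp(B)x_t$.

Since $\exp(y_t\theta x_tx_t^\top)=I+(e^{y_t\theta}-1)x_tx_t^\top$, the change in $\operatorname{Tr}\exp(B)$ on trial $t\in S$ is at most
$$(e^{y_t\theta}-1)\,x_t^\top\exp(B)x_t\le e^{y_t\theta}-1\le y_t\theta+\theta^2.$$
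The first inequality holds because the prediction was wrong, and the second because $\theta\le1$. The final $B$ therefore satisfies
$$\operatorname{Tr}\exp(B)\le|V_\ell|+\theta\sum_{t\in S}y_t+\theta^2|S|.\tag{5}$$

Take an orthonormal eigenbasis of the final $B$. For a basis vector $v$ with eigenvalue $\lambda$, let $g:=v^\top G^\dagger v$. These numbers $g$ are non-negative and sum to $|V_\ell|\le N$. The inequality $e^z\ge1+z$ at $z=\lambda-\ln g$ gives $\lambda g\le e^\lambda+g(L-1)$, which also holds when $g=0$. Summing over the basis gives the second inequality below, and Theorem 1 with Equation (2) gives the first:
$$\theta\sum_{t\in S}(y_t+\gamma_{\kappa_t})\le\operatorname{Tr}(BG^\dagger)\le\operatorname{Tr}\exp(B)+|V_\ell|(L-1).$$
Substitute (5), cancel the terms in $y_t$, divide by $\theta^2$, and sum over all $(\ell,\dagger)$:
$$\sum_{t\in Z}\gamma_{\kappa_t}2^{\ell_t/2}\le\mathcal M+\sum_{\ell\ge1}2\cdot2^\ell L|V_\ell|.\tag{6}$$

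The term with $\ell=1$ is $4LN$. For $\ell\ge2$, inequality (4) shows that each index in $V_\ell$ was charged at least $8\cdot2^\ell L$ mistakes at level $\ell-1$. So the $\ell$-th term is at most a quarter of the number of mistakes at level $\ell-1$, and the right-hand side of (6) is at most $\frac54\mathcal M+4LN$.

Finally, let $k_t$ be the number of mistakes charged to $\kappa_t$ up to and including trial $t$. The pairs $(\kappa_t,k_t)$ for $t\in Z$ are distinct, and (4) gives $k_t\le\nu_1+\dots+\nu_{\ell_t}\le64\cdot2^{\ell_t}L$. Hence
$$\sum_{t\in Z}\gamma_{\kappa_t}\sqrt{k_t}\le10\sqrt L\,\big(\mathcal M+\tfrac{16}5LN\big),$$
and Lemma 5 yields $\mathcal M\le225LH+\frac{32}5LN\le232LH$. ■
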